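\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\calclayout

\begin{document}

\title[Multilevel decoding by diffusion of any order]{A multilevel method for decoding compressed images by diffusion of any order with arbitrary masks and convex pixel constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65N55, secondary 65K15, 94A08}
\keywords{Multilevel method, inpainting, biharmonic equation, obstacle problem, Moreau envelope}

\begin{abstract}
In inpainting-based compression, a picture is decoded by minimising a diffusion energy subject to conditions at the pixels. We present a multilevel cycle for uniformly elliptic energies of any order on rectangular grids of any dimension. If at least one pixel is stored, the cycle contracts the energy error by a factor that does not depend on the number $N$ of pixels, on the mask, or on further convex conditions at the single pixels. For masks and quadratic terms, it takes $O(N)$ operations. Biharmonic inpainting to relative accuracy $\eps$ in energy therefore costs $O(N\log(1/\eps))$ operations for every non-empty mask. For general convex conditions, given by their proximal maps, an inexact variant needs $N^{1+o(1)}\log(1/\eps)$ operations and $N^{o(1)}\log(1/\eps)$ gradients of the energy. This includes obstacle problems of fourth and of fractional order.
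\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An inpainting-based codec keeps the values of a picture on a small set $K$ of pixels, the mask, and leaves it to a diffusion process to fill in the rest (cf.~\cite{Galic,Mainberger}). Besides homogeneous diffusion, biharmonic and fractional operators are in use (cf.~\cite{Augustin,Pock}). The mask is dictated by the picture. It consists of isolated points, pieces of edges and clusters of all sizes, and the decoder cannot rely on any regularity of it.

Let $L$ be the negative discrete Laplacian on a grid $\Omega$ with $N$ pixels, and let $s>0$. The decoding problems of this work have the form
\begin{equation}\label{problem}
 \text{minimise}\quad J(u)=E(u)+\sum_{x\in\Omega}F_x(u(x)).
\end{equation}
The model energy is $E(u)=\frac12(L^su,u)$, where $s=1$ is homogeneous diffusion and $s=2$ is biharmonic inpainting. The convex function $F_x$ expresses what is known about the pixel $x$. For a stored pixel, it is zero at the stored value and infinite elsewhere. It may also confine the pixel to a quantisation interval or to the range of colours, which biharmonic inpainting does not respect by itself. Dirichlet problems on arbitrary sets of grid points and obstacle problems for membranes and plates are of the same form.

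Our starting point is the decoder of Grimm and Liang~\cite{GL}. For $s=1$, they reduce the diffusion up to a prescribed time to a few shifted linear systems, and they suggest an extension to more general linear and nonlinear equations. Their systems are solved by a multigrid method in which mask and residual are restricted by
\begin{equation}\label{sgnrule}
 c^H=\sgn(I_h^Hc^h),\qquad r^H=(1-c^H)\circ I_h^Hr^h.
\end{equation}
The convergence of this inner solver, and hence the total cost, is not analysed there. We ask what a coarse grid has to know about the mask for the convergence to be uniform. A binary value loses essential information. For $s=2$, a stored straight edge fixes the values along the edge, but it leaves the slope across the edge free.

The classical multilevel theory (cf.~\cite{BPX,Oswald}) has been extended to boundaries that the coarse grids do not resolve, under geometric conditions or with bounds that depend on the number of levels (cf.~\cite{KY}). For obstacle problems of second order, the published global rates deteriorate with the number of levels (cf.~\cite{Badea,GK,Tai}). For fourth order, scalable two-level methods are known (cf.~\cite{Park}). Graph algorithms achieve linear or almost linear cost for scalar problems with $s=1$, also with constraints (cf.~\cite{CKLPPS,CPW,KM,ST}). They rest on the sign pattern of graph Laplacians, which is lost for $s>1$. Fast practical solvers for harmonic inpainting and for polyharmonic splines can be found in \cite{GO,KCW}. For the biharmonic problem in the plane with an arbitrary mask, the best proven bound that we know from the literature is that of nested dissection, $O(N^{3/2})$ with standard matrix multiplication (cf.~\cite{George}).

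In our method, a coarse pixel carries a polynomial instead of a grey value. Its mask is a convex function of this polynomial, namely a weighted sum of the Moreau envelopes of the masks on the next finer grid. We prove the following for all $s>0$ and all dimensions, provided that one pixel is stored and that $E$ is uniformly elliptic of order $2s$ in the sense of (A2) below.
\begin{itemize}
\item For a fixed coarsening factor, the exact cycle converges from every admissible starting picture at a linear rate that depends neither on $N$ nor on the functions $F_x$ (Theorem~\ref{thm:rate}).
\item For masks and quadratic $F_x$, the cycle costs $O(N)$ operations including the set-up, and it is a preconditioner with a uniformly bounded condition number (Theorem~\ref{thm:linear}). The sign in \eqref{sgnrule} turns into the function $z/(1+z)$ of a small matrix.
\item For arbitrary convex $F_x$, the energy error can be reduced by a factor $\eps$ with $N^{1+o(1)}\log(1/\eps)$ operations and evaluations of proximal maps of the $F_x$, and with $N^{o(1)}\log(1/\eps)$ gradients of $E$ (Theorem~\ref{thm:convex}).
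\end{itemize}
All algorithms are deterministic, and operations are counted in exact real arithmetic.

Several ingredients are borrowed. Polynomials glued by a partition of unity are taken from Melenk and Babu\v{s}ka~\cite{MB}. The two estimates in Section~\ref{sec:grids} are discrete variants of familiar descriptions of Sobolev norms (cf.~\cite{Dorronsoro,Oswald}). On a tree and for quadratic data, our two sweeps correspond to the multiscale Kalman smoother of \cite{CWB}, which was used with overlapping regions in \cite{IFW}. That trees can measure Euclidean capacities was shown by Benjamini and Peres~\cite{BP}. Moreau envelopes have been used to build coarse models in \cite{Lauga}. The new observation is that the overlapping recursion is enclosed between two quadratic forms which do not involve the $F_x$, and that no constant is lost from one level to the next.

Section~\ref{sec:disc} fixes the discrete problem, and Section~\ref{sec:grids} introduces the coarse grids. The cycle and its convergence are the subject of Section~\ref{sec:decoding}. Its cost is determined in Section~\ref{sec:impl}. In Section~\ref{sec:time}, we return to the diffusion up to a prescribed time. Section~\ref{sec:conclusion} is a short conclusion.

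\section{Discretisation}\label{sec:disc}

Let $\Omega=\prod_{\nu=1}^d\{0,\dots,n_\nu-1\}$ with $N=n_1\cdots n_d\ge3$. A picture with $q$ channels is a map $u:\Omega\to\R^q$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The letter $C$ and the symbol $O$ refer to constants that depend only on $d$, $s$ and $q$.

Repeated reflection at the hyperplanes $x_\nu=-\frac12$ and $x_\nu=n_\nu-\frac12$ maps every $i\in\Z^d$ to a pixel $[i]\in\Omega$. The matrix $L=L_1+\dots+L_d$ acts on each channel by
\[
 (L_\nu u)(x)=2u(x)-u([x+e_\nu])-u([x-e_\nu]).
\]
Its orthonormal eigenvectors $\psi_\xi$ are multiples of $\prod_\nu\cos(\xi_\nu(x_\nu+\frac12))$, where $\xi_\nu\in\frac{\pi}{n_\nu}\{0,\dots,n_\nu-1\}$. The eigenvalues $\sum_\nu4\sin^2(\xi_\nu/2)$ lie between $4|\xi|^2/\pi^2$ and $|\xi|^2$. We put $\|v\|_s^2=(L^sv,v)$. The positive eigenvalues are at least $N^{-2}$. Hence, if $v$ has the mean value $\bar v$ and vanishes at some pixel,
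\begin{equation}\label{poincare}
 |\bar v|\le\|v-\bar v\|\le N^s\|v\|_s,\qquad \max_x|v(x)|\le2N^s\|v\|_s .
\end{equation}

A picture $u$ is called \emph{admissible} if all values $F_x(u(x))$ are finite. Two assumptions are made throughout.
\begin{itemize}
\item[(A1)] Every $F_x:\R^q\to\R\cup\{\infty\}$ is proper, convex and lower semicontinuous. At least one pixel is \emph{stored}, that is, its $F_x$ is finite at exactly one point.
\item[(A2)] $E$ is differentiable, and there is a $\kappa\ge1$ such that, for admissible $u$ and $u+v$,
\[
 \frac1{2\kappa}\|v\|_s^2\le E(u+v)-E(u)-(\nabla E(u),v)\le\frac12\|v\|_s^2 .
\]
\end{itemize}
The model energy has $\kappa=1$. Its gradient costs $O(N)$ operations for integer $s$, and $O(N\log N)$ operations by the fast cosine transform otherwise. Variable coefficients and nonlinear energies are allowed as well. An example with $s=2$ is $E(u)=\sum_x\Psi_x((Lu)(x))$ with $\kappa^{-1}I\preceq\Psi_x''\preceq I$.

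By (A1), (A2) and \eqref{poincare}, $J$ is lower semicontinuous and strongly convex on the admissible set. It has a unique minimiser $u^\star$, and $\|u-u^\star\|_s^2\le2\kappa(J(u)-J(u^\star))$. We measure errors by $J(u)-J(u^\star)$. In view of \eqref{poincare}, pixelwise bounds follow when the tolerance is divided by a power of $N$.

\section{The coarse grids}\label{sec:grids}

Nothing in this section depends on the functions $F_x$. Let $k=\lfloor s\rfloor$, so that $0<s<k+1$. For an integer $m\ge1$, the discrete B-spline $\beta_m:\Z\to[0,\infty)$ is defined by
\[
 \sum_x\beta_m(x)z^x=m\Bigl(\frac{1+z+\dots+z^{m-1}}{m}\Bigr)^{k+2}.
\]
It vanishes outside $[0,(k+2)(m-1)]$. With the backward difference $\delta$, we have
\begin{equation}\label{spline}
 \sum_i\beta_m(x-mi)=1,\qquad
 \beta_{mM}(x)=\sum_i\beta_m(x-mi)\beta_M(i),\qquad
 |\delta^a\beta_m|\le(2/m)^a\quad(0\le a\le k+1).
\end{equation}
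Indeed, $\beta_m$ is the convolution of the indicator function of $\{0,\dots,m-1\}$ with a probability vector, which gives the first identity. The second one follows by multiplying the generating functions. Finally, $\delta^a\beta_m$ has the generating function $m^{-a}(1-z^m)^a$ times that of a B-spline with exponent $k+2-a\ge1$, whose values lie in $[0,1]$.

We fix an integer coarsening factor $M\ge2$. Level $\ell$ has the grid spacing $h_\ell=M^\ell$, and we write $h$ if the level is clear. The direction $\nu$ is \emph{active} on level $\ell$ if $h_\ell\le n_\nu$. The coarsest level $\ell_*$ is the first one without an active direction. The set $\cN_0\subset\Z^d$ of the finest nodes is the support of the window $\chi(i)=\prod_\nu\frac12\beta_{2n_\nu}(i_\nu)$. In each direction, the mirror images of a pixel form two residue classes modulo $2n_\nu$. Therefore
\begin{equation}\label{window}
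 \sum_{[i]=x}\chi(i)=1,\qquad x\in\Omega .
\end{equation}
For $i\in\cN_\ell$ and for $j\in\Z^d$ with $j_\nu=0$ in all directions that are inactive on level $\ell+1$, let
\[
 w_{ij}=\prod_{\nu\text{ active on level }\ell+1}\beta_M(i_\nu-Mj_\nu),\qquad\text{so that}\qquad\sum_jw_{ij}=1 .
\]
If $w_{ij}>0$, then $j$ is a \emph{parent} of $i$ and $i$ is a \emph{child} of $j$. The set $\cN_{\ell+1}$ consists of all these parents. Nodes of different levels are regarded as distinct. Level $\ell_*$ has a single node, the root $*$.

A node $i\in\cN_\ell$ is located at $hi$. By \eqref{spline}, the product of the weight matrices from level $0$ to level $\ell$ has the entries
\[
 \beta^i(x)=\prod_{\nu\text{ active on level }\ell}\beta_h(x_\nu-hi_\nu),\qquad x\in\cN_0,\quad i\in\cN_\ell .
\]
It follows that $|hi_\nu|\le2(k+2)n_\nu$. Hence $|\cN_\ell|\le CN/\mu_\ell$ with $\mu_\ell=\prod_\nu\min\{h_\ell,n_\nu\}$, and there are $O(N)$ nodes in total. A node on level $\ell$ has at most $(k+2)^d$ parents, all within the distance $2(k+2)Mh$ in the maximum norm, and at most $CM^d$ children.

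Let $\cP_\ell$ be the space of polynomials $\R^d\to\R^q$ of degree at most $k$ that depend only on the variables active on level $\ell$. Then $\cP_{\ell+1}\subset\cP_\ell$, and $\cP_{\ell_*}$ consists of the constants. With a parameter $\omega>0$, every node gets a Euclidean norm on its space,
\[
 |p|_i^2=\omega\mu_\ell h^{-2s}\sum_{|\alpha|\le k}h^{2|\alpha|}|\partial^\alpha p(hi)|^2\quad(i\in\cN_\ell,\ \ell<\ell_*),\qquad
 |p|_*^2=\omega N^{-2s}|p|^2 .
\]
A \emph{family} $(p_i)$ assigns a polynomial $p_i\in\cP_\ell$ to every node $i\in\cN_\ell$ of every level. Its prolongated values and its picture are
\begin{equation}\label{picture}
 \bar p_i=\sum_jw_{ij}p_j,\quad\bar p_*=0,\qquad\text{and}\qquad v(x)=\sum_{i\in\cN_0,\ [i]=x}\chi(i)\,p_i(i).
\end{equation}
A polynomial can be compared with the average of its parents or with each parent separately. The first comparison already controls the picture.

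\begin{lemma}\label{lem:synth}
There is a constant $C_1$, depending only on $d$ and $s$, such that every family and its picture satisfy
\[
 \omega\|v\|_s^2\le C_1\sum_i|p_i-\bar p_i|_i^2 .
\]
\end{lemma}

\begin{proof}
Put $f_i=p_i-\bar p_i$ and $S_\ell=\omega^{-1}\sum_{i\in\cN_\ell}|f_i|_i^2$. Inserting $p_i=f_i+\sum_jw_{ij}p_j$ into itself gives $v=\sum_\ell v_\ell$ with
\[
 v_\ell(x)=\sum_{[y]=x}g_\ell(y),\qquad g_\ell(y)=\sum_{i\in\cN_\ell}\chi(y)\beta^i(y)f_i(y),\quad y\in\Z^d .
\]
Since $\chi$ is a tensor product and \eqref{window} holds in each direction, $v_\ell$ does not depend on the inactive variables. In particular, $v_{\ell_*}$ is constant.

Let $\ell<\ell_*$, let $\nu$ be active, and let $a\in\{0,k+1\}$. By the product rule for the differences $\delta_\nu$ in direction $\nu$, by \eqref{spline} and by $h\le n_\nu$,
\[
 |\delta_\nu^a(\chi\beta^if_i)|^2\le Ch^{-2a}\sum_{|\alpha|\le k}h^{2|\alpha|}|\partial^\alpha f_i(hi)|^2 .
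\]
The function on the left is supported on at most $C\mu_\ell$ points, and every point lies in at most $C$ of these supports. Hence $\sum_{\Z^d}|\delta_\nu^ag_\ell|^2\le Ch^{2s-2a}S_\ell$.

The periodic function $y\mapsto v_\ell([y])$ is the sum of all mirror images of $g_\ell$. At any point, at most $C$ of them have a non-zero difference of order $a$. The sum of $|\delta_\nu^av_\ell([\cdot])|^2$ over one period equals $2^d(L_\nu^av_\ell,v_\ell)$. This shows $(L_\nu^av_\ell,v_\ell)\le Ch^{2s-2a}S_\ell$. As $L_\nu v_\ell=0$ for inactive $\nu$ and $L^{k+1}\preceq d^k\sum_\nu L_\nu^{k+1}$, we arrive at
\begin{equation}\label{inverse}
 h^{-2s}\bigl((I+(h^2L)^{k+1})v_\ell,v_\ell\bigr)\le CS_\ell .
\end{equation}
Let $\hat v_\ell$ be the coefficient of $v_\ell$ with respect to an eigenvector of $L$ with eigenvalue $\lambda$. The Cauchy--Schwarz inequality yields
\[
 \lambda^s\Bigl|\sum_{\ell<\ell_*}\hat v_\ell\Bigr|^2\le
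 \sum_{\ell<\ell_*}\frac{(h_\ell^2\lambda)^s}{1+(h_\ell^2\lambda)^{k+1}}\cdot
 \sum_{\ell<\ell_*}h_\ell^{-2s}\bigl(1+(h_\ell^2\lambda)^{k+1}\bigr)|\hat v_\ell|^2 .
\]
Because of $0<s<k+1$, the first sum on the right is bounded by two geometric series, uniformly in $\lambda$ and $M$. Summation over the eigenvectors and \eqref{inverse} finish the proof.
\end{proof}

Conversely, a picture has a family for which even the second comparison is controlled.

\begin{lemma}\label{lem:anal}
Let $v$ vanish at some pixel. Then there is a family $(z_i)$ with $z_i(i)=v([i])$ for $i\in\cN_0$ and
\[
 |z_*|_*^2+\sum_{i\ne*}\sum_jw_{ij}|z_i-z_j|_i^2\le\omega\,C_2M^{d+2k+2}\|v\|_s^2 ,
\]
where $C_2$ depends only on $d$ and $s$.
\end{lemma}

\begin{proof}
We regard $v=\sum_\xi\hat v_\xi\psi_\xi$ as a trigonometric polynomial on $\R^d$. It takes the value $v([i])$ at $i\in\Z^d$. Let $v^\ell$ be the partial sum over $|\xi|_\infty\le\pi/h_\ell$. It depends only on the active variables, and $v^0=v$, $v^{\ell_*}=\bar v$. For $i\in\cN_\ell$, let $z_i$ be the Taylor polynomial of degree $k$ of $v^\ell$ at $hi$. The root term is bounded by \eqref{poincare}.

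Fix $\ell<\ell_*$, and let $Q_i$ be the cube with centre $hi$ and half-width $2(k+2)Mh$. For a partial sum $g$ of $v^\ell$ over a set $\Xi$ of frequencies and for $|\alpha|\le k+1$, we have
\begin{equation}\label{sampling}
 \mu_\ell\sum_{i\in\cN_\ell}\sup_{Q_i}|\partial^\alpha g|^2\le CM^d\sum_{\xi\in\Xi}|\xi|^{2|\alpha|}|\hat v_\xi|^2 .
\end{equation}
To see this, let $Q=\prod_\nu[0,\min\{h,n_\nu\}]$. The inactive variables play no role, so $Q_i$ may be replaced by the boxes $h(i+m)+Q$ with at most $CM^d$ integer offsets $m$. On each box, Sobolev's inequality gives
\[
 \mu_\ell\sup|\partial^\alpha g|^2\le C\sum_{|\alpha'|\le d}h^{2|\alpha'|}\int|\partial^{\alpha+\alpha'}g|^2 .
\]
For fixed $m$, the boxes have disjoint interiors and lie in at most $C$ periods of $g$. Parseval's identity and $h|\xi|\le C$ now give \eqref{sampling}.

For a parent $j$ of $i$ and $|\alpha|\le k$, Taylor's theorem shows
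\[
 h^{|\alpha|}|\partial^\alpha(z_i-z_j)(hi)|\le h^{|\alpha|}|\partial^\alpha(v^\ell-v^{\ell+1})(hi)|
 +C(Mh)^{k+1}\max_{|\alpha'|=k+1}\sup_{Q_i}|\partial^{\alpha'}v^{\ell+1}| .
\]
We apply \eqref{sampling} to both terms. Since $Mh|\xi|\ge1$ for the frequencies of $v^\ell-v^{\ell+1}$, the result is
\[
 \sum_{i\in\cN_\ell}\sum_jw_{ij}|z_i-z_j|_i^2\le
 C\omega M^{d+2k+2}\sum_{|\xi|_\infty\le\pi/h}(h|\xi|)^{2k+2-2s}|\xi|^{2s}|\hat v_\xi|^2 .
\]
For fixed $\xi$, the sum of $(h_\ell|\xi|)^{2k+2-2s}$ over the levels with $h_\ell|\xi|_\infty\le\pi$ is a bounded geometric series. The assertion follows from $\sum_\xi|\xi|^{2s}|\hat v_\xi|^2\le C\|v\|_s^2$.
\end{proof}

We may assume $C_1,C_2\ge1$. From now on,
\[
 \omega=C_1,\qquad\Gamma=C_1C_2M^{d+2k+2}.
\]

\section{Decoding by the multilevel method}\label{sec:decoding}

Let $u$ be the current admissible picture. Apart from the remainder in (A2), a correction $v$ changes $J$ by
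\[
 \Phi(v)=\sum_x\phi_x(v(x)),\qquad
 \phi_x(a)=F_x(u(x)+a)-F_x(u(x))+(\nabla E(u))(x)\cdot a .
\]
The functions $\phi_x$ are convex with $\phi_x(0)=0$. Each node $i\in\cN_\ell$ is given a convex function $V_i$ on $\cP_\ell$, which takes over the roles of mask and residual. Its Moreau envelope is
\begin{equation}\label{moreau}
 W_i(y)=\min_{p\in\cP_\ell}\Bigl(V_i(p)+\tfrac12|p-y|_i^2\Bigr),
\end{equation}
and the unique minimiser is denoted by $\prox_i(y)$. The envelope of a proper, convex and lower semicontinuous function is finite, convex and differentiable. With respect to $|\cdot|_i$, one has $\nabla W_i(y)=y-\prox_i(y)$, and both $\prox_i$ and $\nabla W_i$ have Lipschitz constant one (cf.~\cite{Moreau}). The cycle is stated as Algorithm~\ref{alg:cycle}. How its functions are represented is explained in Section~\ref{sec:impl}.

\begin{algorithm}[ht]
\caption{Multilevel cycle}\label{alg:cycle}
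\begin{algorithmic}
\State $V_i(p)=\chi(i)\,\phi_{[i]}(p(i))$ for $i\in\cN_0$
\For{$\ell=1,\dots,\ell_*$}
 \State $V_j=\sum_iw_{ij}W_i$ on $\cP_\ell$ for $j\in\cN_\ell$, with $W_i$ from \eqref{moreau}
\EndFor
\For{$\ell=\ell_*,\dots,0$}
 \State $p_i=\prox_i(\bar p_i)$ for $i\in\cN_\ell$, with $\bar p_i$ from \eqref{picture}
\EndFor
\State return $u+v$, where $v$ is the picture of $(p_i)$
\end{algorithmic}
\end{algorithm}

The next lemma is the core of the analysis. It encloses the single number $W_*(0)$ from both sides, with the constant one on every level. For later use, we admit errors in the second sweep.

\begin{lemma}\label{lem:tele}
{\rm(a)} Let $(p_i)$ be a family with picture $v$ such that $V_i(p_i)+\frac12|p_i-\bar p_i|_i^2\le W_i(\bar p_i)+\eps_i$ at all nodes. Then
\[
 \Phi(v)+\frac12\sum_i|p_i-\bar p_i|_i^2\le W_*(0)+\sum_i\eps_i .
\]
{\rm(b)} Let $v'$ be a picture and $(z_i)$ a family with $z_i(i)=v'([i])$ for $i\in\cN_0$. Then
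\[
 W_*(0)\le\Phi(v')+\frac12|z_*|_*^2+\frac12\sum_{i\ne*}\sum_jw_{ij}|z_i-z_j|_i^2 .
\]
\end{lemma}

\begin{proof}
(a) Since $W_i$ is convex and $\sum_jw_{ij}=1$, we have $W_i(\bar p_i)\le\sum_jw_{ij}W_i(p_j)$. Thus, for $\ell<\ell_*$,
\[
 \sum_{i\in\cN_\ell}\Bigl(V_i(p_i)+\tfrac12|p_i-\bar p_i|_i^2-\eps_i\Bigr)\le\sum_{j\in\cN_{\ell+1}}V_j(p_j).
\]
We add these inequalities and the assumption at the root. All terms $V_j(p_j)$ above level zero cancel. On level zero, \eqref{window} and the convexity of $\phi_x$ give $\Phi(v)\le\sum_{i\in\cN_0}V_i(p_i)$.

(b) The choice $p=z_i$ in \eqref{moreau} gives $W_i(z_j)\le V_i(z_i)+\frac12|z_i-z_j|_i^2$. Therefore
\[
 \sum_{j\in\cN_{\ell+1}}V_j(z_j)\le\sum_{i\in\cN_\ell}V_i(z_i)+\frac12\sum_{i\in\cN_\ell}\sum_jw_{ij}|z_i-z_j|_i^2 .
\]
We start from $W_*(0)\le V_*(z_*)+\frac12|z_*|_*^2$ and apply this inequality on all levels. By \eqref{window}, $\sum_{i\in\cN_0}V_i(z_i)=\Phi(v')$.
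\end{proof}

\begin{theorem}\label{thm:rate}
Assume {\rm(A1)} and {\rm(A2)}, and let $u$ be admissible. The correction $v$ of Algorithm~\ref{alg:cycle} satisfies
\begin{equation}\label{sandwich}
 \Phi(v)+\frac12\|v\|_s^2\le W_*(0)\le\inf_{v'}\Bigl(\Phi(v')+\frac\Gamma2\|v'\|_s^2\Bigr).
\end{equation}
The picture $u+v$ is admissible, and
\[
 J(u+v)-J(u^\star)\le\Bigl(1-\frac1{\kappa\Gamma}\Bigr)\bigl(J(u)-J(u^\star)\bigr).
\]
The constant $\Gamma$ depends only on $d$, $s$ and the coarsening factor $M$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{sandwich} follows from Lemma~\ref{lem:tele}(a) with $\eps_i=0$ and Lemma~\ref{lem:synth}. If $\Phi(v')<\infty$, then $v'$ vanishes at a stored pixel. Hence the second inequality follows from Lemma~\ref{lem:tele}(b) and Lemma~\ref{lem:anal}.

In particular, $\Phi(v)$ is finite, so $u+v$ is admissible. By (A2),
\begin{equation}\label{descent}
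 J(u+v)-J(u)\le\Phi(v)+\tfrac12\|v\|_s^2 .
\end{equation}
Let $e=u^\star-u$ and $\theta=1/(\kappa\Gamma)\le1$. We choose $v'=\theta e$. Convexity and $\Phi(0)=0$ give $\Phi(\theta e)\le\theta\Phi(e)$, and (A2) yields
\begin{equation}\label{gain}
 W_*(0)\le\theta\Bigl(\Phi(e)+\frac1{2\kappa}\|e\|_s^2\Bigr)\le\theta\bigl(J(u^\star)-J(u)\bigr).
\end{equation}
The contraction is the combination of \eqref{descent}, \eqref{sandwich} and \eqref{gain}.
\end{proof}

The rate holds from the first step on. The contact set of an obstacle does not have to be identified, and neither non-degeneracy nor a maximum principle is used.

\section{Implementation details}\label{sec:impl}

At every node, we use the scaled derivatives at $hi$ as coordinates that are orthonormal for $|\cdot|_i$, and we omit the index of the norm. The inclusion $\cP_{\ell+1}\subset\cP_\ell$ from a parent $j$ to a child $i$ then becomes a small matrix $T_{ij}$, which re-expands a polynomial at a new point.

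\subsection{Masks and quadratic terms}

Suppose that every $F_x$ is a convex quadratic polynomial on an affine subspace and infinite outside of it. Then all $W_i$ are quadratic polynomials in a bounded number of variables, and Algorithm~\ref{alg:cycle} takes $O(N)$ operations once $\nabla E(u)$ is known.

We spell this out for one channel and $M=2$. Let $K\neq\emptyset$ be the set of stored pixels. As in \cite{GL}, the matrix $R$ selects the pixels outside $K$. We put $A=RL^sR^T$, which is positive definite by \eqref{poincare}. Let $G$ be a diagonal matrix with entries $G_x\ge0$. For a residual $r$ of a system with the matrix $A+G$, we have $\phi_x(a)=\frac12G_xa^2-r_xa$ outside $K$. On $K$, the function $\phi_x$ is infinite for $a\ne0$.

If $V_i(p)=\frac12p^TH_ip-\rho_i^Tp+V_i(0)$ and $c_i=H_i(I+H_i)^{-1}$, then
\begin{equation}\label{quadratic}
\begin{aligned}
 \prox_i(y)&=(I-c_i)(y+\rho_i),\\
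 W_i(y)&=\tfrac12y^Tc_iy-\rho_i^T(I-c_i)y+V_i(0)-\tfrac12\rho_i^T(I-c_i)\rho_i .
\end{aligned}
\end{equation}
On level zero, $p(i)=\omega^{-1/2}e_0^Tp$ with a coordinate vector $e_0$. With $x=[i]$, this leads to
\[
 c_i=\frac{\chi(i)G_x}{\omega+\chi(i)G_x}\,e_0e_0^T,\qquad\rho_i=\omega^{-1/2}\chi(i)r_xe_0\qquad(x\notin K).
\]
For $x\in K$, the formulas \eqref{quadratic} hold with $c_i=e_0e_0^T$ and $\rho_i=0$. On the coarser levels,
\begin{equation}\label{newrule}
 c_j=H_j(I+H_j)^{-1},\qquad H_j=\sum_iw_{ij}T_{ij}^Tc_iT_{ij},\qquad
 \rho_j=\sum_iw_{ij}T_{ij}^T(I-c_i)\rho_i .
\end{equation}
This is the counterpart of \eqref{sgnrule}. A coarse mask is a symmetric matrix with $0\preceq c_j\preceq I$. For biharmonic inpainting in the plane, its size is at most $6\times6$.

\begin{theorem}\label{thm:linear}
Let $s>0$, $q=1$ and $M=2$. For every non-empty mask and every diagonal $G\succeq0$, the correction is $v=R^TBr$ with a symmetric matrix $B$ such that
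\[
 \Gamma^{-1}(A+G)^{-1}\preceq B\preceq(A+G)^{-1}.
\]
The masks $c_i$ and the product $Br$ are computed with $O(N)$ operations in $O(\log N)$ parallel steps. For integer $s$ and $0<\eps\le\frac12$, a system with the matrix $A+G$ is thus solved to relative accuracy $\eps$ in the energy norm with $O(N\log(1/\eps))$ operations.
\end{theorem}

\begin{proof}
We collect the quantities of level $\ell$ in vectors $\rho^\ell$, $p^\ell$ and in a block diagonal matrix $c^\ell$. Let $P_\ell$ have the blocks $w_{ij}T_{ij}$. Define $Z_0$ by $Rv=Z_0p^0$, so that $\rho^0=Z_0^Tr$, and let $Z_{\ell+1}=Z_\ell(I-c^\ell)P_\ell$. By \eqref{newrule}, $\rho^\ell=Z_\ell^Tr$. The second sweep reads $p^\ell=(I-c^\ell)(P_\ell p^{\ell+1}+\rho^\ell)$, without the first summand at the root. Hence
\[
 B=\sum_{\ell=0}^{\ell_*}Z_\ell(I-c^\ell)Z_\ell^T ,
\]
which is symmetric. On $K$, the correction vanishes because $\Phi(v)<\infty$.

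The sum of the $V_j(0)$ on level $\ell+1$ equals the sum of the $W_i(0)$ on level $\ell$. Therefore \eqref{quadratic} gives
\[
 W_*(0)=-\frac12\sum_i\rho_i^T(I-c_i)\rho_i=-\frac12(Br,r).
\]
For $\tau>0$, the minimum of $\Phi+\frac\tau2\|\cdot\|_s^2$ is $-\frac12((\tau A+G)^{-1}r,r)$. Thus \eqref{sandwich} implies $(\Gamma A+G)^{-1}\preceq B\preceq(A+G)^{-1}$, and $\Gamma A+G\preceq\Gamma(A+G)$ gives the stated bounds.

There are $O(N)$ nodes on $O(\log N)$ levels, each with a bounded number of parents and children, and the nodes of a level are processed independently. Every step of the iteration with the preconditioner $B$ reduces the energy norm of the error by the factor $1-1/\Gamma$.
\end{proof}

The same proof gives a bounded condition number for every fixed $\omega>0$. The conjugate gradient method therefore does not need the value of $C_1$. Since a pixel influences a bounded number of nodes per level, the masks can be updated in $O(\log N)$ operations when a pixel enters or leaves $K$.

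\subsection{General convex terms}

In general, the functions $V_j$ have no short description. We do not store them, but evaluate their proximal maps recursively. We assume that the minimiser of $\tau F_x(a)+\frac12|a-y|^2$ is available for all $\tau>0$ and $y\in\R^q$, and we count its evaluation as one operation. For an interval, this is just clipping. It gives $\prox_i$ exactly on level zero. On the other levels, $\prox_j$ is a minimisation in a bounded number of variables with inexact gradients, for which we use the ellipsoid method (cf.~\cite{GLS}).

\begin{lemma}\label{lem:ellipsoid}
Let $f:\R^D\to\R$ be strongly convex with modulus one and minimiser $p^\star$, and let $\nabla f$ have the Lipschitz constant $\lambda\ge1$. Let $g:\R^D\to\R^D$, $y\in\R^D$, $\varrho=|g(y)|$ and $0<\tau<1$. Suppose that $|g-\nabla f|\le\eta$ on the closed ball $U$ with centre $y$ and radius $2\varrho$, where $\eta\ge\tau\varrho$. Then $O(D^2\log(4\lambda/\tau))$ steps, each with at most one evaluation of $g$, yield a point $\tilde p$ with $|\tilde p-p^\star|\le4\lambda\eta$. The value of $\eta$ need not be known.
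\end{lemma}

\begin{proof}
We start the ellipsoid method, or bisection if $D=1$, with $U$. At a centre $p\in U$, we stop if $g(p)=0$, and otherwise keep the half-space $\{z:g(p)^T(z-p)\le0\}$. At a centre outside $U$, we keep a half-space that contains $U$. Every step reduces the volume at least by the factor $e^{-1/(2D+2)}$. After more than $2D(D+1)\log(4\lambda/\tau)$ steps, we return the centre $\tilde p\in U$ with the smallest $|g|$. If $|g(\tilde p)|\le3\lambda\eta$, then $|\tilde p-p^\star|\le|\nabla f(\tilde p)|\le4\lambda\eta$.

Assume that $|g|>3\lambda\eta$ at all centres in $U$. Then $\varrho>3\eta$ and $|p^\star-y|\le\varrho+\eta$. So the ball $U^\star$ around $p^\star$ with radius $\eta/(2\lambda)$ lies in $U$. A centre $p\in U$ has the distance $a=|p-p^\star|\ge|\nabla f(p)|/\lambda>2\eta$. For $z\in U^\star$, it follows that
\[
 g(p)^T(p-z)\ge a^2-\eta a-(\lambda a+\eta)\frac{\eta}{2\lambda}>0 .
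\]
Hence all ellipsoids contain $U^\star$. Its volume is at least $(\tau/(4\lambda))^D$ times that of $U$, which contradicts the number of steps.
\end{proof}

\begin{lemma}\label{lem:inexact}
For every $M\ge2$ and given $\nabla E(u)$, a correction $v$ with
\[
 \Phi(v)+\tfrac12\|v\|_s^2\le\tfrac12W_*(0)
\]
can be computed with at most $N(C\log^2N)^{\ell_*}$ operations.
\end{lemma}

\begin{proof}
We measure all errors against $\sigma=(\sum_i|\prox_i(0)|^2)^{1/2}$, which the algorithm does not have to know. The function minimised in \eqref{moreau} is strongly convex, so that $W_i(0)\le V_i(0)-\frac12|\prox_i(0)|^2$. Summation over the levels and the Lipschitz bounds give
\begin{equation}\label{scale}
 \sigma^2\le-2W_*(0),\qquad|\prox_i(y)|\le|y|+\sigma,\qquad|\nabla W_i(y)|\le|y|+\sigma .
\end{equation}
If $j$ is not the root, then $M\le N$ and $\|T_{ij}\|\le CM^s$. For the root, $\|T_{i*}\|\le N^{s+1/2}$. Hence some $\Lambda=CN^{s+1}\ge7$ bounds all $\|T_{ij}\|$ and the number of nodes. Let
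\[
 \tau=\tfrac12\Lambda^{-15\ell_*},\qquad\eta_\ell=\tau\Lambda^{11\ell}\le1 .
\]

We construct routines $\Pi_i$ with
\begin{equation}\label{routine}
 |\Pi_i(y)-\prox_i(y)|\le\eta_\ell(|y|+\sigma),\qquad i\in\cN_\ell,\quad y\in\cP_\ell .
\end{equation}
On level zero, $\Pi_i=\prox_i$. Let \eqref{routine} hold on level $\ell$, and let $j\in\cN_{\ell+1}$. The function $f(p)=V_j(p)+\frac12|p-y|^2$ has the gradient
\[
 \nabla f(p)=p-y+\sum_iw_{ij}T_{ij}^T\bigl(T_{ij}p-\prox_i(T_{ij}p)\bigr)
\]
with the Lipschitz constant $\lambda=2\Lambda^3$. Replacing $\prox_i$ by $\Pi_i$ defines a map $g$ with
\[
 |g(p)-\nabla f(p)|\le\Lambda^3\eta_\ell(|p|+\sigma).
\]
By \eqref{scale}, $\varrho=|g(y)|\le2\Lambda^3(|y|+\sigma)$. Therefore $|p|+\sigma\le5\Lambda^3(|y|+\sigma)$ on the ball $U$, and Lemma~\ref{lem:ellipsoid} applies with $\eta=5\Lambda^6\eta_\ell(|y|+\sigma)\ge\tau\varrho$. We call its result $\Pi_j(y)$. The error is at most $40\Lambda^9\eta_\ell(|y|+\sigma)$, which proves \eqref{routine} on level $\ell+1$.

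We now perform the second sweep with $p_i=\Pi_i(\bar p_i)$. By \eqref{scale} and \eqref{routine}, $|p_j|\le2(|\bar p_j|+\sigma)$. Thus $|\bar p_i|+\sigma\le3\Lambda\max_j(|\bar p_j|+\sigma)$, where $j$ runs over the parents. Since $\bar p_*=0$, we get $|\bar p_i|+\sigma\le\Lambda^{2\ell_*}\sigma$ at all nodes. The assumption of Lemma~\ref{lem:tele}(a) holds with $\eps_i=0$ on level zero, and above it with
\[
 \eps_i=\frac\lambda2|p_i-\prox_i(\bar p_i)|^2\le\Lambda^3\tau^2\Lambda^{26\ell_*}\sigma^2 .
\]
There are at most $\Lambda$ nodes, so $\sum_i\eps_i\le\tau^2\Lambda^{30\ell_*}\sigma^2=\sigma^2/4\le-\frac12W_*(0)$. Lemma~\ref{lem:tele}(a) and Lemma~\ref{lem:synth} give the asserted inequality.

A call of $\Pi_j$ takes $O(\ell_*\log\Lambda)=O(\log^2N)$ steps, and each step calls every child at most once. A node has at most $(k+2)^d$ parents. The cost of one call at every node of a level therefore grows at most by the factor $C\log^2N$ from one level to the next. On level zero, it is $O(N)$.
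\end{proof}

A large coarsening factor shortens the recursion and increases $\Gamma$ only polynomially. Balancing the two effects gives an almost linear cost.

\begin{theorem}\label{thm:convex}
Assume {\rm(A1)} and {\rm(A2)}. Let an admissible picture $u_0$ and the proximal maps of the $F_x$ be given, and let $0<\eps\le\frac12$. Put
\[
 \Theta_N=\exp\bigl(C\sqrt{\log N\,\log\log N}\bigr)=N^{o(1)}.
\]
Then an admissible picture $u$ with
\[
 J(u)-J(u^\star)\le\eps\bigl(J(u_0)-J(u^\star)\bigr)
\]
can be computed with at most $\kappa\Theta_N\log(1/\eps)$ evaluations of $\nabla E$ and $\kappa N\Theta_N\log(1/\eps)$ further operations. The constant $C$ depends only on $d$, $s$ and $q$.
\end{theorem}

\begin{proof}
We choose $M=\lceil\exp\sqrt{\log N\log\log N}\,\rceil$ and iterate with the corrections of Lemma~\ref{lem:inexact}. By \eqref{descent} and \eqref{gain}, every cycle reduces the error by the factor $1-1/(2\kappa\Gamma)$. Hence $\lceil2\kappa\Gamma\log(1/\eps)\rceil$ cycles suffice. Since $\ell_*\le1+\log N/\log M$, both $\Gamma$ and $(C\log^2N)^{\ell_*}$ are bounded by $\exp(C\sqrt{\log N\log\log N})$.
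\end{proof}

For the model energy, the total cost is $N^{1+o(1)}\log(1/\eps)$ for every real $s>0$.

\section{Decoding at a prescribed time}\label{sec:time}

We use the notation of Theorem~\ref{thm:linear}. Let $b$ be the compressed picture, which vanishes outside $K$. The diffusion of order $2s$ is
\begin{equation}\label{ode}
 y'=-R^TRL^sy,\qquad y(0)=b .
\end{equation}
For $s=1$, this is the system treated in \cite{GL}. As there, we use one repeated real pole. The handling of inexact solves follows known lines (cf.~\cite{vdEH,OSV}), and Theorem~\ref{thm:linear} supplies the bound for the inner solver.

\begin{theorem}\label{thm:time}
Let $s$ be a positive integer and $0<\eps\le\frac12$. For every non-empty mask and every $t>0$, a picture $\tilde y$ with $\tilde y=b$ on $K$ and $\|\tilde y-y(t)\|_s\le\eps\|b\|_s$ can be computed with $O(N\log^2(1/\eps))$ operations. The constant depends neither on $t$ nor on the mask.
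\end{theorem}

\begin{proof}
Let $Au_\infty=-RL^sb$ and $\|u\|_A=\|R^Tu\|_s$. The solution of \eqref{ode} is $y(t)=b+R^T(I-e^{-tA})u_\infty$. From $\|u_\infty\|_A^2=-(L^sb,R^Tu_\infty)$, we get $\|u_\infty\|_A\le\|b\|_s$.

By Saff, Sch\"onhage and Varga~\cite{SSV}, there are polynomials $f_m$ of degree at most $m$ with
\[
 |e^{-z}-f_m(m/(m+z))|\le Cm2^{-m},\qquad z\ge0 .
\]
With $\gamma=m/t$ and $X=I-(A+\gamma I)^{-1}A$, this gives $\|e^{-tA}-f_m(X)\|_A\le Cm2^{-m}$.

By Theorem~\ref{thm:linear} with $G=\gamma I$, a number $n$ of cycles started at zero realises a symmetric matrix $B_n$ with
\[
 (1-\eta)(A+\gamma I)^{-1}\preceq B_n\preceq(A+\gamma I)^{-1},\qquad\eta=(1-1/\Gamma)^n .
\]
The matrices $X$ and $\tilde X=I-B_nA$ are self-adjoint with respect to $\|\cdot\|_A$, their spectra lie in $[0,1]$, and $\|X-\tilde X\|_A\le\eta$. For self-adjoint contractions $Y$ and $\tilde Y$, the differences $\Delta_l=T_l(Y)-T_l(\tilde Y)$ of the Chebyshev polynomials satisfy
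\[
 \Delta_{l+1}=2Y\Delta_l-\Delta_{l-1}+2(Y-\tilde Y)T_l(\tilde Y).
\]
The Chebyshev polynomial of the second kind of degree $l$ is bounded by $l+1$ on $[-1,1]$, and hence $\|\Delta_l\|\le l^2\|Y-\tilde Y\|$. The Chebyshev coefficients of $f_m$ on $[0,1]$ are bounded by $C$. Thus $\|f_m(X)-f_m(\tilde X)\|_A\le Cm^3\eta$.

Finally, $n$ cycles with $G=0$ give $\tilde u$ with $\|\tilde u-u_\infty\|_A\le\eta\|b\|_s$. The picture $\tilde y=b+R^T(I-f_m(\tilde X))\tilde u$ requires $(m+1)n$ cycles. Its error is at most $C(m2^{-m}+m^3\eta)\|b\|_s$, so $m$ and $n$ of order $\log(1/\eps)$ suffice.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Restricting Moreau envelopes instead of binary masks gives a multilevel cycle whose rate does not depend on the size of the picture or on the convex conditions at its pixels. This holds for uniformly elliptic energies of every order, as soon as one pixel is stored. The cycle has linear cost for masks and quadratic terms. For general convex terms, we obtained an almost linear total cost by means of a slowly growing coarsening factor, and we do not know whether a linear cost is possible there. Degenerate energies such as the total variation and constraints that couple several pixels are not covered. The constants have not been optimised, and the practical performance remains to be tested.

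\end{document}
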